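\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\title{An Exact Criterion for Markovian Jump Linear Quadratic Control with Unobserved State, and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for policy gradient methods on Markovian jump linear systems (MJLS) start from a policy of finite cost. When the state is observed, a linear matrix inequality tells whether such a policy exists. We answer the same question for every discrete-time MJLS in which only the mode and a linear output are observed. A policy of finite cost, of any form, exists if and only if the system is stabilizable by state feedback and $\sum_w p(w)r(w)^2<\infty$. Here $w$ runs over the cycles of the mode chain, $p(w)$ is the probability of $w$, and $r(w)$ is the largest modulus of an unobservable multiplier of the periodic system that repeats $w$. The same series decides whether the Kalman filter has bounded expected error covariance. For almost every system the criterion reduces to an eigenvalue test. For every system the growth rate of the series can be computed to any accuracy. However, approximating this rate is \textsc{Tower}-complete even with two modes driven by a fair coin, and the existence of a policy of finite cost is undecidable even in dimension four.
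\end{abstract}

\section{Introduction}

A controller that runs over a lossy network, or on a plant whose components fail and get repaired, faces dynamics that change abruptly and at random. Markovian jump linear systems model this with a finite family of linear systems and a Markov chain that selects the active one \cite{CFM}. The active mode is often known, for instance from acknowledgments or fault flags. The continuous state is rarely measured in full.

Policy gradient methods converge globally for the linear quadratic regulator \cite{Fazel} and for its jump version with a known model \cite{JP}. Bhadu, Rathod and De \cite{BRD} study the model-free jump problem, and close by asking what happens when states are not observed directly. All these analyses start from a policy of finite cost, and their bounds grow with that cost. So the first things to know about the partially observed problem are when such a policy exists and how large its cost may have to be.

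With one mode the answer is classical: the system must be stabilizable and, by the Hautus test, must have no unobservable eigenvalue of modulus at least one. With several modes one usually assumes \emph{mean-square detectability}, which asks for a stable observer whose gain depends only on the current mode \cite{CFM}. This is far from necessary. Section~\ref{sec:ex} gives a system that violates it although any two consecutive outputs determine the state. The best estimator is the Kalman filter, whose gain depends on the whole mode history. To our knowledge, its mean-square stability has been characterized in general only when the state matrix does not jump. This paper removes that restriction.

\subsection{Our work}

We first describe Algorithm-1, a policy that corrects its state estimate once every $\ell$ steps. If any policy has finite cost, then Algorithm-1 does for some $\ell$. This reduces the problem to the growth of products of the state matrices, each restricted to the vectors that the sensors fail to see.

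The main step is to show that periodic mode sequences account for all of this growth. The difficulty is that the unseen vectors form a subspace that depends on the mode history and can take infinitely many values. We argue by induction on its dimension. At each dimension we record the subspace only at times when a recent window of modes determines it. This leaves a finite graph, and traces of powers of an operator on that graph are sums over cycles.

Each step of the induction can increase the window length enormously. We show that this is unavoidable by building counters out of unseen subspaces.

\subsection{Summary of contributions}
\begin{itemize}
\item We give a necessary and sufficient condition for finite cost under output feedback, and for boundedness of the expected Kalman covariance (Theorem~\ref{thm:main}). It includes the boundary case and assumes nothing about the system matrices.
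\item We bound the window length explicitly in terms of the stability margin, uniformly in the sensors and the transition probabilities. This makes the critical rate computable (Theorem~\ref{thm:window}). For almost every system we find it in closed form (Corollary~\ref{cor:generic}).
\item We prove that approximating the critical rate is \textsc{Tower}-complete, and that a finite optimal cost can be a tower of exponentials in size (Theorem~\ref{thm:tower}).
\item We prove that the existence of a policy of finite cost is undecidable, although the mode is observed and the model is known (Theorem~\ref{thm:undec}).
\end{itemize}

\subsection{Related works}

The closest results concern Kalman filtering with intermittent observations, where the state matrix is fixed and only the sensor jumps. Sinopoli et al.\ \cite{Sinopoli} showed that there is a critical loss probability. Mo and Sinopoli \cite{MS} found it for non-degenerate plants, and Park and Sahai \cite{PS} found it for general plants with independent losses. Rohr, Marelli and Fu \cite{RMF} and Marelli et al.\ \cite{MSRF} treated Markovian losses and random output matrices. These works rely on the eigenstructure of the single state matrix, which has no counterpart when several noncommuting matrices alternate. Bougerol \cite{Bougerol} allows all coefficients to be random, but his results concern almost sure and distributional convergence, which do not give a bounded expectation. Gains that depend on finitely many past modes appear in \cite{SS,LD}, and Algorithm-1 is a simple member of that family.

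Exact stabilizability conditions are also known for the opposite information pattern, with an observed state and a hidden but distinguishable mode \cite{XG,Guo}. Policy gradient methods for output-feedback stabilization without jumps are studied in \cite{ZCWY}.

Our cycle formula is analogous to the Berger--Wang formula for the joint spectral radius \cite{BW}, but concerns maps that are defined only on subspaces. Babaali and Egerstedt \cite{BE} used induction on rank and the pigeonhole principle to decide whether all long mode paths are observable. Our induction is a weighted relative of theirs, and Theorem~\ref{thm:tower} shows that their problem has no elementary algorithm. The lower bounds borrow two classical ideas: using one counter to measure the length of the next \cite{Stockmeyer}, and encoding words by affine maps \cite{Paterson}. Undecidability is known for boundedness under worst-case switching \cite{BT}. Mean-square stability, by contrast, is an eigenvalue test, so in Theorem~\ref{thm:undec} the difficulty comes from partial observation.

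\section{Preliminaries and Background}

\subsection{Notation}

For a matrix $M$ we write $\|M\|$, $\|M\|_F$, $\rho(M)$ and $M^+$ for the operator norm, Frobenius norm, spectral radius and pseudoinverse. The restriction of $M$ to a subspace $S$ is $M|_S$, which has norm $0$ if $S=\{0\}$. For a tuple $A=(A_i)$ let $\|A\|_{\max}=\max_i\|A_i\|$.

Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. An algorithm is \emph{elementary} if it runs in time $\exp_j(n)$ on inputs of size $n$, for a fixed $j$. The class \textsc{Tower} consists of the problems decidable in time $\exp_{e(n)}(1)$ for some elementary function $e$. Hardness refers to elementary reductions. A \textsc{Tower}-hard problem has no elementary algorithm \cite{Schmitz}.

\subsection{Markovian Jump Linear Systems}

We consider
\begin{equation}\label{eq:sys}
x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t+\sigma\xi_{t+1},\qquad
y_t=H_{\omega(t)}x_t+\sigma\eta_t,\qquad x_0=\xi_0,
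\end{equation}
with $x_t\in\R^d$. The mode $\omega(t)$ is a Markov chain on $\Omega=\{1,\dots,N_s\}$ with transition matrix $P=(p_{ij})$ and initial probabilities $\pi_i>0$. The $\xi_t$ and $\eta_t$ are independent standard Gaussian vectors, independent of the chain.

We treat two cases together. In the \emph{noiseless} case $\sigma=0$, as in \cite{BRD,JP}. In the \emph{noisy} case $\sigma=1$, and we also assume that $P$ is irreducible. Then $\mu:=\inf_{t,i}\mathbb P(\omega(t)=i)>0$, because $\pi$ dominates a positive multiple of the stationary law.

Let $\cE_i(X)=\sum_jp_{ij}X_j$. A gain $K=(K_i)$ is \emph{stabilizing} if there are $X_i\succ0$ with
\begin{equation}\label{eq:lyap}
(A_i-B_iK_i)^\top\cE_i(X)(A_i-B_iK_i)\prec X_i\qquad(i\in\Omega).
\end{equation}
The system is \emph{stabilizable} if it has a stabilizing gain. This is the usual mean-square stabilizability by state feedback \cite{CFM}.

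A \emph{path} of length $|w|=n\ge1$ is a sequence $w=(i_0,\dots,i_n)$ of modes. We attach to it
\[
p(w)=\prod_{s<n}p_{i_si_{s+1}},\qquad A_w=A_{i_{n-1}}\cdots A_{i_0},\qquad
O_w=\begin{pmatrix}H_{i_0}\\H_{i_1}A_{i_0}\\\vdots\\H_{i_{n-1}}A_{i_{n-2}}\cdots A_{i_0}\end{pmatrix}.
\]
The initial states unseen along $w$ form the subspace $\cN_w=\ker O_w$. They end up in $\cS_w=A_w\cN_w$. The \emph{rank} and the \emph{weight} of $w$ are
\[
\rk(w)=\dim\cS_w,\qquad \phi(w)=p(w)\,\|A_w|_{\cN_w}\|^2 .
\]
If $v$ starts in the mode where $w$ ends, the concatenation $wv$ satisfies
\begin{equation}\label{eq:concat}
\cN_{wv}=\{x\in\cN_w:A_wx\in\cN_v\},\qquad \cS_{wv}=A_v(\cS_w\cap\cN_v)\subseteq\cS_v .
\end{equation}
Hence $\rk(wv)\le\min\{\rk(w),\rk(v)\}$ and $\phi(wv)\le\phi(w)\phi(v)$.

A \emph{cycle} is a path with $i_n=i_0$. It may repeat modes, and cycles that differ as sequences are counted separately. For a cycle $w$ define
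\[
r(w)=\max\{|z|:\ A_wx=zx\text{ and }O_wx=0\text{ for some }0\ne x\in\mathbb C^d\},
\]
with $r(w)=0$ if there is no such $z$. The Hautus test for the periodic system that repeats $w$ is the condition $r(w)<1$. Rotating a cycle does not change $r(w)$: if $x$ is as above and $z\neq0$, then $A_{i_0}x$ plays the same role for the cycle started one step later.

\subsection{Problem Setup}

A \emph{policy} chooses $u_t$ as a measurable function of $y_0,\dots,y_t$, of $\omega(0),\dots,\omega(t)$, and of an independent random seed. It may be nonlinear and may have unbounded memory. Given $Q_i,R_i\succ0$, let $c_t=x_t^\top Q_{\omega(t)}x_t+u_t^\top R_{\omega(t)}u_t$. The cost of a policy is
\[
C=\E\sum_{t\ge0}c_t\quad(\sigma=0),\qquad\qquad
C=\limsup_{T\to\infty}\frac1T\,\E\sum_{t<T}c_t\quad(\sigma=1).
\]
We ask when some policy has $C<\infty$. The answer involves two sequences,
\[
Z_n=\sum_{|w|=n}\phi(w),\qquad\qquad Y_n=\sum_{w\text{ a cycle},\ |w|=n}p(w)\,r(w)^2 .
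\]
Since $r(w)\le\|A_w|_{\cN_w}\|$, we have $Y_n\le Z_n\le N_s\|A\|_{\max}^{2n}$. Since $Z_{n+m}\le Z_nZ_m$, the \emph{critical rate}
\[
\beta=\lim_nZ_n^{1/n}=\inf_nZ_n^{1/n}
\]
exists and is at most $\|A\|_{\max}^2$.

\section{The Algorithm}

We present the policy, then three lemmas, then the main results. Proofs that are not given here are in the Appendix.

\subsection{Description of Algorithm-1}

\begin{algorithm}[h]
\caption{Output feedback with a window of $\ell$ modes}
\begin{algorithmic}[1]
\STATE \textbf{Input:} gain $K$, window length $\ell$. Set $\hat x_0=0$.
\FOR{$n=0,1,2,\dots$}
\FOR{$t=n\ell,\dots,(n+1)\ell-1$}
\STATE Apply $u_t=-K_{\omega(t)}\hat x_t$ and store the residual $y_t-H_{\omega(t)}\hat x_t$.
\STATE Set $\hat x_{t+1}=A_{\omega(t)}\hat x_t+B_{\omega(t)}u_t$.
\ENDFOR
\STATE Let $w=(\omega(n\ell),\dots,\omega((n+1)\ell))$ and let $\Delta$ stack the $\ell$ residuals.
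\STATE Add $A_wO_w^+\Delta$ to $\hat x_{(n+1)\ell}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The estimate runs in open loop inside a window and receives a least-squares correction at its end. The gain $K$ can be any stabilizing state-feedback gain, such as one produced by the policy gradient methods of \cite{JP}.

\begin{lemma}\label{lem:upper}
If $Z_\ell<1$, there is a constant $c$ such that Algorithm-1 satisfies
\[
\E\|x_t-\hat x_t\|^2\le c\,\bigl(Z_\ell^{\lfloor t/\ell\rfloor}+\sigma^2\bigr)\qquad\text{for all }t.
\]
If in addition $K$ is stabilizing, its cost is finite.
\end{lemma}

\subsection{Limits of arbitrary policies}

\begin{lemma}\label{lem:lower}
Under any policy, let $\hat x_t$ be any function of the seed, the modes and $y_0,\dots,y_{t-1}$, where $t\ge1$. Then
\[
\E\|x_t-\hat x_t\|^2\ge Z_t\min_i\pi_i\quad(\sigma=0),\qquad
\E\|x_t-\hat x_t\|^2\ge\mu\sum_{n=1}^tZ_n\quad(\sigma=1).
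\]
If some policy has finite cost, then $\sum_nZ_n<\infty$ and the system is stabilizable.
\end{lemma}

So $Z_n$ measures what no estimator can recover. An upper bound on $\beta$ can be read off from a single $Z_n$, but the definition gives no way to bound $\beta$ from below. The next lemma supplies one.

\subsection{Approximation by cycles}

Let $Z_n^{(q)}$ be the part of the sum $Z_n$ that comes from paths of rank at least $q$. Then $Z_n^{(d+1)}=0$ and $Z_n^{(1)}=Z_n$.

\begin{lemma}\label{lem:descent}
Suppose that $\sum_nY_n<\infty$ and that $Z_\ell^{(q+1)}\le\frac12$, where $1\le q\le d$. Then $Z_{\ell'}^{(q)}\le\frac12$ for some $\ell'$. If moreover $\limsup_nY_n^{1/n}\le1-\epsilon$ with $0<\epsilon\le1$, one can take
\[
\ell'\le2^{g^{5\ell}}\qquad\text{for any }g\ge4N_sd\max\{1,\|A\|_{\max}^2\}/\epsilon .
\]
\end{lemma}

This is the main technical step. It passes from eigenvalues along cycles to norms along all paths, one rank at a time.

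\subsection{Convergence for Algorithm-1}

\begin{theorem}[Main Result]\label{thm:main}
In both the noiseless and the noisy case, the following are equivalent.
\begin{itemize}
\item[(a)] Some policy has finite cost.
\item[(b)] The system is stabilizable and
\begin{equation}\label{eq:crit}
\sum_{w\text{ a cycle}}p(w)\,r(w)^2<\infty .
\end{equation}
\item[(c)] Algorithm-1 has finite cost for some $K$ and $\ell$.
\end{itemize}
In the noisy case, \eqref{eq:crit} holds if and only if the prediction error covariance $\Sigma_t$ of the Kalman filter satisfies $\sup_t\E\tr\Sigma_t<\infty$. Finally, \eqref{eq:crit} holds if and only if $\beta<1$, and
\begin{equation}\label{eq:formula}
\beta=\limsup_{n\to\infty}Y_n^{1/n}.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:crit}. Starting from $Z_1^{(d+1)}=0$, apply Lemma~\ref{lem:descent} for $q=d,\dots,1$. This gives an $\ell$ with $Z_\ell\le\frac12$, so $\beta<1$. Next, $\beta<1$ implies $\sum_nZ_n<\infty$, which implies \eqref{eq:crit} because $Y_n\le Z_n$. So these three conditions are equivalent.

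Now (a)$\Rightarrow$(b) is Lemma~\ref{lem:lower}, (b)$\Rightarrow$(c) is Lemma~\ref{lem:upper}, and (c)$\Rightarrow$(a) is trivial. The Kalman predictor is the conditional mean of $x_t$ given the modes and the past outputs. Its mean-square error $\E\tr\Sigma_t$ is therefore at least the bound of Lemma~\ref{lem:lower} and at most the error of Algorithm-1. This proves the claim about $\Sigma_t$.

Replacing every $A_i$ by $\lambda^{-1/2}A_i$ leaves each $\cN_w$ unchanged and multiplies $Y_n$ and $Z_n$ by $\lambda^{-n}$. If $\lambda>\limsup_nY_n^{1/n}$, the scaled system satisfies \eqref{eq:crit}, so $\beta<\lambda$. Together with $Y_n\le Z_n$ this gives \eqref{eq:formula}.
\end{proof}

\begin{theorem}\label{thm:window}
For $\delta>0$ put $g=4N_sd\,(1+\|A\|_{\max}^2/\delta)$ and $L=\exp_{3d}(5\log_2g)$. Then
\[
\beta\le\min_{\ell\le L}Z_\ell^{1/\ell}<\beta+\delta .
\]
Hence $\beta$ can be computed to any accuracy from rational data. If the system is stabilizable and $\beta\le1-\delta$, then Algorithm-1 has finite cost for some $K$ and some $\ell\le L$.
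\end{theorem}

\begin{proof}
Scale as above with $\lambda=\beta+\delta$. The scaled system has critical rate $1-\epsilon$ with $\epsilon=\delta/\lambda$. The stated $g$ is allowed in Lemma~\ref{lem:descent}, because
\[
\max\{1,\|A\|_{\max}^2/\lambda\}/\epsilon=\max\{\lambda,\|A\|_{\max}^2\}/\delta\le1+\|A\|_{\max}^2/\delta .
\]
Put $h=5\ell\log_2g$. One application of the lemma replaces $h$ by at most $h\,2^{2^h}\le\exp_3(h)$. Starting from $\ell=1$, after $d$ applications we have $\ell\le L$ and $Z_\ell\le\lambda^\ell/2$. The last claim follows from Lemma~\ref{lem:upper}.
\end{proof}

The bound $L$ does not depend on $P$ or on the $H_i$, even though $\beta$ is a discontinuous function of the $H_i$.

\subsection{Complexity of the criterion}

In the next two theorems $B_i=Q_i=R_i=I$ and $\pi$ is uniform. Such systems are stabilizable, so the optimal cost is finite exactly when $\beta<1$.

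\begin{theorem}\label{thm:tower}
Consider systems with two modes, $p_{ij}=\frac12$, integer matrices $H_i$ and invertible integer matrices $A_i$.
\begin{itemize}
\item[(a)] There is an absolute constant $c$ with the following property. For every $j\ge1$ there is such a system, with dimension and entries at most $c^j$ in absolute value, for which $\beta=0$ but $Z_n\ge2^n$ for all $n\le\exp_j(1)$. Its optimal cost is finite and at least $\exp_j(1)$.
\item[(b)] Distinguishing $\beta=0$ from $\beta\ge2$ is \textsc{Tower}-complete. It remains hard if, in the first case, $O_w$ is promised to be injective for all sufficiently long paths $w$.
\end{itemize}
\end{theorem}

So the tower in Theorem~\ref{thm:window} cannot be replaced by one of fixed height. The margin $\delta$ cannot be dropped either.

\begin{theorem}\label{thm:undec}
For rational systems with $d=4$, $N_s=8$, a scalar output and an irreducible chain, it is undecidable whether some policy has finite cost. Moreover, no computable function of the data bounds the optimal cost on all instances where it is finite.
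\end{theorem}

\section{Examples}\label{sec:ex}

\paragraph{Mean-square detectability is not necessary.}
Let $p_{ij}=\frac12$, $A_1=A_2=3\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, $H_1=(1,0)$ and $H_2=(1,1)$. Every $O_w$ with $|w|=2$ is invertible, so $\beta=0$. An observer with mode-dependent gains $G_i$ has error matrices $F_i=A_i-G_iH_i$, which agree with $A_i$ on $\ker H_i$. Thus $F_iF_i^\top\succeq9H_i^\top H_i/\|H_i\|^2$, and
\[
\tfrac12\bigl(F_1F_1^\top+F_2F_2^\top\bigr)\succeq\tfrac92\bigl(1-2^{-1/2}\bigr)I\succ1.3\,I .
\]
Every such observer diverges in mean square.

\paragraph{Packet losses.}
Let $A_1=A_2=A$, $H_1=H$ and $H_2=0$. Suppose that $(A,H)$ is detectable and that no ratio of distinct nonzero eigenvalues of $A$ is a root of unity. Then an eigenvector of $A^n$ with nonzero eigenvalue is an eigenvector of $A$. So cycles that visit mode $1$ have $r(w)\le r_0^{|w|}$ for a fixed $r_0<1$, and their contribution to \eqref{eq:crit} is finite. The other cycles contribute $\sum_n(p_{22}\rho(A)^2)^n$. The criterion becomes $p_{22}\rho(A)^2<1$, in agreement with \cite{MS,PS,RMF}.

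\paragraph{Generic systems.}
The same simplification holds for almost every system with jumping state matrices. Only the modes without any sensor matter.

\begin{corollary}\label{cor:generic}
Fix $\Omega_0\subseteq\Omega$ and set $H_i=0$ for $i\in\Omega_0$. Let $\cF_0$ be the block matrix whose $(j,i)$ block is $p_{ij}A_i\otimes A_i$, for $i,j\in\Omega_0$. For Lebesgue almost every choice of $(A_i)_{i\in\Omega}$ and $(H_i)_{i\notin\Omega_0}$, we have $\beta=\rho(\cF_0)$ for every $P$. If $\Omega_0$ is empty this means $\beta=0$.
\end{corollary}

\textbf{Remarks}
\begin{itemize}
\item One generic scalar sensor in each mode keeps the expected Kalman covariance bounded, however unstable the modes are.
\item The criterion concerns finiteness only. The value of the cost also depends on the conditioning of the matrices $O_w$.
\item A guarantee for policy search that is polynomial in the initial cost gives no elementary bound in terms of the model size, by Theorem~\ref{thm:tower}(a). No search procedure can always stop with either a policy of finite cost or a correct report that none exists, by Theorem~\ref{thm:undec}.
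\end{itemize}

\section{Conclusion}

We have determined when quadratic control of an MJLS with observed mode and unobserved state has finite cost. The condition is an average of the Hautus test over periodic mode sequences. It is simple for almost every system, approximable for every system, and undecidable in general.

These results say exactly when policy search has a feasible starting point. They do not give a convergence rate for policy gradient methods from such a point. We also leave open the true height of the tower, which is at least of order $\log d$ by Theorem~\ref{thm:tower} and at most of order $d$ by Theorem~\ref{thm:window}.

\section{Appendix}

\subsection{Upper and lower bounds on the estimation error}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $e_t=x_t-\hat x_t$, and let $w$ be the path in window $n$. Without noise we have $\Delta=O_we_{n\ell}$, and the error just before the correction is $A_we_{n\ell}$. In general,
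\[
e_{(n+1)\ell}=A_w(I-O_w^+O_w)\,e_{n\ell}+\sigma\zeta_n,
\]
where $\zeta_n$ is a linear function of the new noises in the window, with coefficients depending only on $w$. The matrix $I-O_w^+O_w$ is the orthogonal projection onto $\cN_w$. Given the past up to time $n\ell$, a path $w$ starting at $\omega(n\ell)$ occurs with probability $p(w)$. There are finitely many such paths, so
\[
\E\|e_{(n+1)\ell}\|^2\le Z_\ell\,\E\|e_{n\ell}\|^2+c\,\sigma^2 .
\]
Inside the window $\E\|e_t\|^2\le c\,(\E\|e_{n\ell}\|^2+\sigma^2)$. This proves the first claim.

The state obeys $x_{t+1}=(A_i-B_iK_i)x_t+B_iK_ie_t+\sigma\xi_{t+1}$ with $i=\omega(t)$. Take $X$ from \eqref{eq:lyap} and put $V_t=\E\,x_t^\top X_{\omega(t)}x_t$. Given $\omega(t)$, the next mode is independent of $x_{t+1}$, so $V_{t+1}=\E\,x_{t+1}^\top\cE_{\omega(t)}(X)x_{t+1}$. The strict inequality \eqref{eq:lyap} and Young's inequality give
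\[
V_{t+1}\le\theta V_t+c\,(\E\|e_t\|^2+\sigma^2)\qquad\text{for some }\theta<1 .
\]
So $V_t$ is summable if $\sigma=0$ and bounded if $\sigma=1$. Since $u_t=-K_{\omega(t)}(x_t-e_t)$, the cost is finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Condition on the modes and the seed, and let $w_s=(\omega(s),\dots,\omega(t))$. Let $s$ range over $0,\dots,t-1$ if $\sigma=1$, and take only $s=0$ if $\sigma=0$. Split $\xi_s=\xi_s'+\xi_s''$, where $\xi_s'$ is the orthogonal projection of $\xi_s$ onto $\cN_{w_s}$. These two Gaussian vectors are independent.

By induction on time, setting all the $\xi_s'$ to zero changes neither $y_0,\dots,y_{t-1}$ nor $u_0,\dots,u_{t-1}$. Hence $x_t-\hat x_t$ equals $\sum_sA_{w_s}\xi_s'$ plus a vector independent of all the $\xi_s'$. Its conditional second moment is thus at least $\sum_s\|A_{w_s}|_{\cN_{w_s}}\|_F^2$. Averaging over the modes gives both bounds. Taking $\hat x_t=0$ and using $Q_i\succ0$, we see that finite cost forces $\sum_nZ_n<\infty$.

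For stabilizability, consider the Riccati iteration $X^{(0)}=0$,
\[
X_i^{(n+1)}=\min_{K_i}\bigl\{Q_i+K_i^\top R_iK_i+(A_i-B_iK_i)^\top\cE_i(X^{(n)})(A_i-B_iK_i)\bigr\},
\]
with the minimum taken in the semidefinite order. It is nondecreasing in $n$. By dynamic programming, even a policy that sees the state pays at least
\[
\E\tr X^{(T)}_{\omega(0)}+\sigma^2\sum_{t=1}^{T-1}\E\tr X^{(T-t)}_{\omega(t)}
\]
in the first $T$ steps. So finite cost forces $X^{(n)}$ to be bounded. Its limit $X$ is a fixed point with $X_i\succeq Q_i\succ0$, and the minimizing gain at $X$ satisfies \eqref{eq:lyap}.
\end{proof}

\subsection{Analysis of the sum over cycles}

We use the following fact about a square matrix $G$:
\begin{equation}\label{eq:trace}
\tr G^k\to0\quad\Longrightarrow\quad\rho(G)<1 .
\end{equation}
Indeed, let $z_1,\dots,z_n$ be the distinct nonzero eigenvalues, with multiplicities $m_1,\dots,m_n$. The vector $(\tr G^{k+s})_{0\le s<n}$ is a fixed invertible Vandermonde matrix applied to $(m_az_a^k)_a$, so each $z_a^k\to0$. By scaling, $\limsup_k|\tr G^k|^{1/k}=\rho(G)$.

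\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Call a path of length $\ell$ a \emph{block}. A block is \emph{tight} if its rank is $q$, and \emph{slack} if its rank exceeds $q$. If there is no tight block, take $\ell'=\ell$.

The slack blocks have total weight at most $\frac12$, so the concatenations of $k$ slack blocks have total weight at most $2^{-k}$. A \emph{segment} is a concatenation of $k\ge0$ slack blocks followed by one tight block. Therefore
\begin{equation}\label{eq:seg}
\sum_{v\text{ a segment}}\phi(v)\le2Z_\ell .
\end{equation}

\emph{Step 1: a graph with finitely many nodes.}
The nodes are the pairs $(i,\cS_b)$, where $b$ is a tight block and $i$ is its last mode. There are at most $N_s^{\ell+1}$ of them. From a node $(i,S)$ draw an edge labelled $v$ for each segment $v$ that starts in mode $i$ and satisfies
\[
S\subseteq\cN_v,\qquad\dim A_vS=q .
\]
Let $b$ be the last block of $v$. By \eqref{eq:concat} we have $A_vS\subseteq\cS_v\subseteq\cS_b$, and comparing dimensions gives $A_vS=\cS_b$. The edge ends at the node of $b$.

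Let $\mathbb V$ be the orthogonal direct sum of the spaces $S\otimes S$ over all nodes $(i,S)$. Its dimension $D$ is $q^2$ times the number of nodes. Each edge gives a map $p(v)\,(A_v|_S)\otimes(A_v|_S)$ from the summand of its source to the summand of its target, of norm at most $\phi(v)$. Let $\cG$ be the sum of these maps. By \eqref{eq:seg} the sum converges absolutely, and $\|\cG\|\le2N_s^{\ell+1}Z_\ell$.

\emph{Step 2: cycles control the spectrum of $\cG$.}
Consider a closed walk of $k$ edges at a node $(i,S)$, and let $w$ be the concatenation of its labels. Then $w$ is a cycle of length at least $k$, with $S\subseteq\cN_w$ and $A_wS=S$. Every eigenvector of $A_w|_S$ is annihilated by $O_w$, so every eigenvalue has modulus at most $r(w)$. The walk contributes
\[
p(w)\bigl(\tr A_w|_S\bigr)^2\le q^2p(w)\,r(w)^2
\]
to $\tr\cG^k$. The starting node and $w$ determine the walk, since the labels are recovered by cutting $w$ after each tight block. Hence
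\[
0\le\tr\cG^k\le D\sum_{n\ge k}Y_n .
\]
By \eqref{eq:trace}, $\rho(\cG)<1$. Under the additional hypothesis of the lemma, the same inequality gives $\rho(\cG)\le1-\epsilon$.

\emph{Step 3: $\cG$ controls all paths of rank at least $q$.}
Let $w$ be a concatenation of blocks with $\rk(w)\ge q$. Each of its blocks is tight or slack. The paths that consist only of slack blocks have total weight at most $1$. Any other such path has the form
\[
w=v_0v_1\cdots v_k\,w',\qquad k\ge0,
\]
where the $v_a$ are segments and $w'$ is a possibly empty string of slack blocks.

The space $S_a=\cS_{v_0\cdots v_a}$ has dimension at least $q$. It lies in $\cS_b$, where $b$ is the last block of $v_a$, so it equals $\cS_b$. By \eqref{eq:concat}, $S_a=A_{v_a}(S_{a-1}\cap\cN_{v_a})$ for $a\geq1$. Both $S_{a-1}$ and $S_a$ have dimension $q$, so $S_{a-1}\subseteq\cN_{v_a}$. Thus $v_1,\dots,v_k$ label a walk in the graph, starting at the node $\nu$ of the last block of $v_0$. With $v=v_1\cdots v_k$,
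\begin{equation}\label{eq:three}
\phi(w)\le\phi(v_0)\cdot p(v)\|A_v|_{S_0}\|^2\cdot\phi(w'),
\end{equation}
where an empty $v$ or $w'$ contributes the factor $1$.

Let $\iota_\nu=\sum_ae_a\otimes e_a\in\mathbb V$, for an orthonormal basis $(e_a)$ of the subspace at node $\nu$, and let $\iota=\sum_\nu\iota_\nu$. Then
\[
\langle\iota,\cG^k\iota_\nu\rangle=\sum_vp(v)\,\|A_v|_{S_0}\|_F^2,
\]
where the sum is over the walks of $k$ edges from $\nu$. Since $\rho(\cG)<1$ and $\|\iota_\nu\|^2\le\|\iota\|^2\le D$, the middle factors in \eqref{eq:three} sum to at most $D\|(I-\cG)^{-1}\|$ for each $v_0$. The first factors sum to at most $2Z_\ell$, and the last to at most $2$. So
\[
F:=\sum_{j\ge1}Z_{j\ell}^{(q)}\le1+4Z_\ell\,D\,\|(I-\cG)^{-1}\|<\infty .
\]
Some $j\le2F+1$ therefore has $Z_{j\ell}^{(q)}\le\frac12$. Take $\ell'=j\ell$.

\emph{Step 4: the explicit bound.}
We have $g\ge4$ and $Z_\ell\le N_s\|A\|_{\max}^{2\ell}$. It follows that
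\[
4Z_\ell\le g^\ell,\qquad D\le g^{2\ell},\qquad(1+\|\cG\|)/\epsilon\le g^{3\ell}.
\]
Every eigenvalue of $I-\cG$ has modulus at least $\epsilon$, so
\[
\|(I-\cG)^{-1}\|\le\frac{\|I-\cG\|^{D-1}}{|\det(I-\cG)|}\le g^{3\ell D}.
\]
Hence $F\le1+g^{6\ell D}$ and $\ell'\le3\ell\,g^{6\ell D}\le g^{7\ell D}$. Finally, $\log_2\ell'\le7D\,\ell\log_2g\le g^{2\ell}g^{2\ell}g^{\ell}=g^{5\ell}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Take a cycle $w$ that visits a mode $i\notin\Omega_0$, and rotate it to start there. Let $h$ be the first row of $H_i$. If $r(w)>0$, the matrix with rows $h,hA_w,\dots,hA_w^{d-1}$ is singular. Its determinant is a polynomial in the data. This polynomial is not identically zero, since it is a nonzero Vandermonde determinant when $h=(1,\dots,1)$ and every state matrix is $\operatorname{diag}(1,\dots,d)$. There are countably many cycles, so outside a null set $r(w)=0$ for all cycles of this kind.

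A cycle inside $\Omega_0$ has $r(w)=\rho(A_w)$, which lies between $|\tr A_w|/d$ and $\|A_w\|_F$. Summing over these cycles gives
\[
d^{-2}\tr\cF_0^n\le Y_n\le N_sd\,\|\cF_0^n\| .
\]
Now apply \eqref{eq:formula}.
\end{proof}

\subsection{Counters built from unseen subspaces}

A \emph{program} with $k$ real registers is a finite directed multigraph, whose edges we call \emph{instructions}. For each register $z$, an instruction carries an optional test $z=c$, followed by an update $z\leftarrow az+b$. Here $a\ne0$, $b$ and $c$ are rational. Updates are invertible, so a test after an update can be rewritten as a test before it.

A \emph{run} is a finite or infinite walk, starting at any vertex, along which some initial register values pass all the tests. The first test of a register fixes its initial value. So an infinite walk is a run if all its prefixes are runs. By K\"onig's lemma, the runs of a program with no infinite run have bounded length.

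\begin{lemma}\label{lem:embed}
From a program with $k$ registers and $m$ instructions one can compute, in elementary time, a system of the kind considered in Theorem~\ref{thm:tower}, with $d=(m+1)2^{k+2}$, such that:
\begin{itemize}
\item[(i)] if the program has a run of length $n$, then $Z_n\ge2^n$;
\item[(ii)] if it has no infinite run, then $\cN_w=\{0\}$ for all sufficiently long $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Number the vertices and store the current vertex in one more register: an edge from $a$ to $a'$ tests that this register equals $a$, and adds $a'-a$ to it. Now the runs are exactly the sequences of instructions whose tests can all be passed.

Represent a register value $z$ by the vector $(1,z)^\top$. The update $z\leftarrow az+b$ becomes the matrix $\left(\begin{smallmatrix}1&0\\b&a\end{smallmatrix}\right)$. The test $z=c$ becomes the line spanned by $(1,c)^\top$, and the absence of a test becomes $\R^2$. For instruction $s\in\{0,\dots,m-1\}$, let $M_s$ be the tensor product of its $k+1$ matrices and $U_s$ the tensor product of its $k+1$ subspaces.

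Intersections of tensor products of subspaces are taken factor by factor, and so are their preimages under the $M_s$. Hence
\[
\{x:\ M_{s_{t-1}}\cdots M_{s_1}x\in U_{s_t}\text{ for }t=1,\dots,n\}
\]
is the tensor product of the corresponding spaces for the single registers. It is nonzero exactly when $s_1,\dots,s_n$ is a run.

It remains to use only two modes. Let $\R^d$ be the direct sum of copies $E_{s,f}$ of $\R^{2^{k+1}}$, for $0\le s\le m$ and $f\in\{0,1\}$.
\begin{itemize}
\item Mode $1$ skips an instruction. It maps $E_{s,f}$ to $E_{s+1,f}$ for $s<m$, and $E_{m,1}$ to $E_{0,0}$, by the identity. The kernel of $H_1$ is the sum of all summands except $E_{m,0}$.
\item Mode $2$ executes an instruction. It maps $E_{s,0}$ to $E_{s+1,1}$ by $M_s$ for $s<m$. The kernel of $H_2$ is the sum over $s<m$ of the subspaces $U_s\subseteq E_{s,0}$.
\end{itemize}
In each mode distinct summands go to distinct summands. Complete this to a permutation of the summands with identity blocks, which defines invertible matrices $A_1$ and $A_2$. Multiply them by an integer so that they have integer entries and all singular values are at least $2$. This does not change any $\cN_w$.

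Each $\cN_w$ is the direct sum of its intersections with the summands. An unseen vector in one summand reaches $E_{0,0}$ within $m+1$ steps. From then on, it stays unseen only if exactly one instruction is executed in each lap of $m+1$ steps, and the executed instructions form a run. So a path of length $(n+1)(m+1)$ with $\cN_w\ne\{0\}$ yields a run of length $n$. This proves (ii).

Conversely, a run of length $n$ yields a path of length $n(m+1)$ with a nonzero unseen vector. Its prefix of length $n$ has weight at least $2^{-n}4^n$. This proves (i).
\end{proof}

A \emph{$T$-clock} is a program in which some instructions are marked as \emph{ticks}, with two properties. It has an infinite run, and in every infinite run, from some point on, ticks occur exactly every $T$ steps. A single marked loop with no registers is a $1$-clock. The next lemma turns a clock into a tape of length $T$.

\begin{lemma}\label{lem:tape}
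Let $\Gamma=\{0,\dots,J-1\}$ with $J\ge2$. Let a finite automaton over $\Gamma\times\Gamma$ define a relation $\to$ on $\Gamma^T$ by reading two words in parallel. From this automaton and a $T$-clock one can construct a program with two more registers such that:
\begin{itemize}
\item[(i)] a chain $b^0\to b^1\to\cdots$ of $n\le\infty$ steps gives a run of length $2Tn$;
\item[(ii)] every infinite run eventually follows an infinite chain, one step of the chain for every $2T$ instructions.
\end{itemize}
The size of the graph grows by a factor polynomial in $J$ and in the size of the automaton.
\end{lemma}

\begin{proof}
A vertex of the new program records a vertex of the clock, a phase (forward or backward) and, in the forward phase, a state of the automaton. Each instruction performs one instruction of the clock and acts on two new registers $z,z'$ as follows.
\begin{itemize}
\item \emph{Forward.} Choose digits $b,b'$, feed them to the automaton, and set $z\leftarrow(z-b)/J$ and $z'\leftarrow Jz'+b'$. If the clock ticks, require the automaton to accept, test $z=0$ after the update, and enter the backward phase.
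\item \emph{Backward.} Choose a digit $b$, and set $z'\leftarrow(z'-b)/J$ and $z\leftarrow Jz+b$. If the clock ticks, test $z'=0$ after the update, restart the automaton, and enter the forward phase.
\end{itemize}
An infinite run projects to an infinite run of the clock, so eventually every phase lasts $T$ steps. Consider a later forward phase, with digits $b_0,\dots,b_{T-1}$ and $b'_0,\dots,b'_{T-1}$. It begins with $z'=0$. Its final test says that it began with $z=\sum_tb_tJ^t$. It ends with $z=0$ and $z'=\sum_tb'_tJ^{T-1-t}$.

By uniqueness of base-$J$ expansions, the test that ends the next backward phase forces that phase to use the digits $b'_{T-1},\dots,b'_0$. This leaves $z=\sum_tb'_tJ^t$. So the next forward phase must read $b'$ as its first word, which proves (ii).

For (i), start the clock just after a tick in the periodic part of an infinite run. Set $z=\sum_tb^0_tJ^t$ and $z'=0$, and choose the digits as above.
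\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
Apply Lemma~\ref{lem:tape} with $J=2$ and the relation ``add one modulo $2^T$''. An automaton that remembers the carry recognizes this relation. Mark as the new ticks the instructions that end a forward phase with an overflow. The result is a $2T2^T$-clock. Repeating this $j$ times from the $1$-clock gives a $T_j$-clock with $T_j\ge\exp_j(1)$. It has $2j$ registers and $2^{O(j)}$ vertices and instructions.

(a) Apply Lemma~\ref{lem:tape} to this clock and the relation ``add one without overflow''. The program has a run of length $2T_j(2^{T_j}-1)\ge\exp_j(1)$ and has no infinite run. Lemma~\ref{lem:embed} gives a system with $\beta=0$ and $Z_n\ge2^n$ for $n\le\exp_j(1)$.

All constants of the program lie in $\{0,\pm\frac12,1,2\}$, and the vertex numbers are $2^{O(j)}$. So the dimension, the scaling integer and the entries in Lemma~\ref{lem:embed} can all be taken to be $2^{O(j)}$. The optimal cost is finite by Theorem~\ref{thm:main}. By Lemma~\ref{lem:lower} it is at least $\frac12\sum_nZ_n\ge\exp_j(1)$.

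(b) Membership in \textsc{Tower} follows from Theorem~\ref{thm:window} with $\delta=1$. For hardness, fix a deterministic one-tape machine that decides a language in \textsc{Tower}, and let its halting configurations repeat forever. Given an input, choose $j$, elementary in the input length, such that $T=T_j$ exceeds the running time plus the input length plus two.

Use words of length $T$ with two tracks. The first holds a binary counter and the second a configuration of the machine. Allow two kinds of steps:
\begin{itemize}
\item the counter increases by one without overflow, and the machine makes one move;
\item the counter overflows to zero, the old configuration is accepting, and the new one is the initial configuration on the given input.
\end{itemize}
An automaton of size polynomial in the input length recognizes this relation.

In an infinite chain the counter overflows infinitely often. Between two consecutive overflows the machine makes $2^T-1$ moves from its initial configuration, and it must end in an accepting one. Conversely, if the machine accepts, there is a periodic chain. So an infinite chain exists exactly when the input is accepted. Lemmas~\ref{lem:tape} and~\ref{lem:embed} now give, in elementary time, a system with $\beta\ge2$ if the input is accepted, and with $\cN_w=\{0\}$ for all long $w$ otherwise.
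\end{proof}

\subsection{Undecidability}

We reduce from Post's correspondence problem. Given morphisms $f,h:\{1,\dots,5\}^*\to\{1,2\}^*$, it is undecidable whether $f(a)=h(a)$ for some nonempty word $a$ \cite{Neary}. We arrange for the state to stay unseen on the union of two events. The two weights are known and together put the system exactly at the critical value. The system is then subcritical exactly when the events overlap.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
\emph{The system.} For $b\in\{1,2\}$ let $M_b=\left(\begin{smallmatrix}1&0\\b&2\end{smallmatrix}\right)$. For a word put $M_{b_1\cdots b_n}=M_{b_n}\cdots M_{b_1}$, with the identity for the empty word. The vector $M_{b_1\cdots b_n}(1,0)^\top=(1,\sum_tb_t2^{n-t})^\top$ determines the word, because binary expansions with the digits $1$ and $2$ are unique.

The state space is $\R^2\otimes\R^2$, in which $(1,z)\otimes(1,z')=(1,z',z,zz')$. There are eight modes:
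\begin{itemize}
\item five \emph{push} modes $i$, with state matrix $\delta\,M_{f(i)}\otimes M_{h(i)}$ and zero output matrix;
\item two \emph{pop} modes $b$, with state matrix $\delta\,M_b^{-1}\otimes M_b^{-1}$ and zero output matrix;
\item a \emph{test} mode $\#$, with $A_\#=\operatorname{diag}(2,0,0,0)$ and $H_\#=(0,0,0,1)$.
\end{itemize}
Choose a rational $\delta\in(0,\frac12]$ so that the push and pop matrices have norm at most $\frac12$. From $\#$ the chain stays at $\#$ with probability $1-\theta$ and moves to each push mode with probability $\theta/5$, where $\theta$ is fixed below. From a push mode it moves to each mode with probability $\frac18$. From a pop mode it moves to each pop mode and to $\#$ with probability $\frac13$.

\emph{Rounds.} A \emph{round} is a path from $\#$ to the next $\#$. It consists of a word $a$ of pushes followed by a word $v$ of pops. Either both are empty, which has probability $1-\theta$, or $a$ is nonempty and the probability is $\frac\theta5\,8^{-|a|}3^{-|v|}$. The round maps $x$ to
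\[
2\delta^{|a|+|v|}\,x^{(1)}\,(1,z)\otimes(1,z'),
\]
where $x^{(1)}$ is the first coordinate of $x$, and $z,z'$ depend only on the round. Here $z=0$ exactly when $v$ reversed is $f(a)$, and $z'=0$ exactly when $v$ reversed is $h(a)$. Call the round \emph{silent} if $zz'=0$. Its \emph{mass} is $4\delta^{2(|a|+|v|)}$ times its probability if it is silent, and zero otherwise.

Define
\[
s_f=\frac15\sum_{a\text{ nonempty}}\Bigl(\frac{\delta^2}{8}\Bigr)^{|a|}\Bigl(\frac{\delta^2}{3}\Bigr)^{|f(a)|}=\frac{\gamma}{5(1-\gamma)},\qquad
\gamma=\sum_{i=1}^5\frac{\delta^2}{8}\Bigl(\frac{\delta^2}{3}\Bigr)^{|f(i)|}\le\frac5{32}.
\]
This is a computable rational number, at most $\frac1{27}$. Define $s_h$ in the same way. Let $s$ be the part of the sum $s_f$ that comes from words with $f(a)=h(a)$. Set
\[
\theta=\frac{3}{4(1-s_f-s_h)}\in(0,1).
\]
The chain is irreducible and all the data are rational. By inclusion and exclusion, the total mass of the rounds is
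\[
\tau=4(1-\theta)+4\theta(s_f+s_h-s)=1-4\theta s .
\]
So $\tau<1$ if the correspondence problem has a solution, and $\tau=1$ otherwise.

\emph{The criterion.} Cycles that avoid $\#$ have $r(w)\le2^{-|w|}$, so their contribution to \eqref{eq:crit} is finite. A cycle $w$ that starts at $\#$ is a concatenation of rounds. The matrix $A_w$ has rank one. Its nonzero eigenvalue is the product of the factors $2\delta^{|a|+|v|}$, and the eigenvector is the vector $(1,z)\otimes(1,z')$ of the last round. This vector is unseen along $w$ exactly when every round is silent. So $p(w)r(w)^2$ is the product of the masses of the rounds, and the cycles that start at $\#$ and have $k$ rounds contribute $\tau^k$.

If $\tau=1$, the series \eqref{eq:crit} diverges. Suppose $\tau<1$. Every cycle through $\#$ is a rotation of one that starts at $\#$, and a cycle of length $n$ has at most $n$ rotations. The sum of mass times length over all rounds is at most $4$, because a round of length $n$ has mass at most $4\cdot4^{-(n-1)}$ times its probability. So the cycles through $\#$ contribute at most $4\sum_kk\tau^{k-1}<\infty$. By Theorem~\ref{thm:main}, a policy of finite cost exists exactly when the correspondence problem has a solution.

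\emph{The optimal cost.} Suppose a computable number $\bar C$ bounded the optimal cost whenever it is finite. Lemma~\ref{lem:lower} would then give a computable bound $F$ on $\sum_nZ_n$ in that case, since $\mu$ has a computable positive lower bound. So $Z_\ell\le\frac12$ for some $\ell\le2F+1$. When the optimal cost is infinite, $Z_\ell\ge\beta^\ell\ge1$ for every $\ell$. Computing finitely many $Z_\ell$ would decide the problem, which is impossible.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CFM} O.~L.~V. Costa, M.~D. Fragoso and R.~P. Marques. \emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.
\bibitem{Fazel} M.~Fazel, R.~Ge, S.~Kakade and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. \emph{ICML}, 2018.
\bibitem{JP} J.~P. Jansch-Porto, B.~Hu and G.~Dullerud. Policy optimization for Markovian jump linear quadratic control: gradient-based methods and global convergence. arXiv:2011.11852, 2020.
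\bibitem{BRD} M.~Bhadu, S.~Rathod and A.~De. Global convergence using policy gradient methods for model-free Markovian jump linear quadratic control. arXiv:2111.15228, 2021.
\bibitem{Sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~Jordan and S.~Sastry. Kalman filtering with intermittent observations. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{MS} Y.~Mo and B.~Sinopoli. Kalman filtering with intermittent observations: tail distribution and critical value. \emph{IEEE Trans. Automat. Control} 57, 2012.
\bibitem{PS} S.~Y. Park and A.~Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. \emph{American Control Conference}, 2011.
\bibitem{RMF} E.~Rohr, D.~Marelli and M.~Fu. Kalman filtering with intermittent observations: on the boundedness of the expected error covariance. \emph{IEEE Trans. Automat. Control} 59, 2014.
\bibitem{MSRF} D.~Marelli, T.~Sui, E.~Rohr and M.~Fu. Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations. \emph{Automatica} 99, 2019.
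\bibitem{Bougerol} P.~Bougerol. Kalman filtering with random coefficients and contractions. \emph{SIAM J. Control Optim.} 31, 1993.
\bibitem{SS} S.~C. Smith and P.~Seiler. Estimation with lossy measurements: jump estimators for jump systems. \emph{IEEE Trans. Automat. Control} 48, 2003.
\bibitem{LD} J.-W. Lee and G.~Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. \emph{Automatica} 42, 2006.
\bibitem{XG} F.~Xue and L.~Guo. Necessary and sufficient conditions for adaptive stabilizability of jump linear systems. \emph{Commun. Inf. Syst.} 1, 2001.
\bibitem{Guo} Z.~Guo. Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems. arXiv:2610.34197, 2026.
\bibitem{ZCWY} A.~Zhang, M.~Chi, X.~Wang and L.~Ye. Model-free output feedback stabilization via policy gradient methods. arXiv:2601.19284, 2026.
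\bibitem{BW} M.~A. Berger and Y.~Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.} 166, 1992.
\bibitem{BE} M.~Babaali and M.~Egerstedt. Pathwise observability and controllability are decidable. \emph{IEEE Conference on Decision and Control}, 2003.
\bibitem{Stockmeyer} L.~J. Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.
\bibitem{Paterson} M.~S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Stud. Appl. Math.} 49, 1970.
\bibitem{BT} V.~Blondel and J.~Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41, 2000.
\bibitem{Schmitz} S.~Schmitz. Complexity hierarchies beyond elementary. \emph{ACM Trans. Comput. Theory} 8, 2016.
\bibitem{Neary} T.~Neary. Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. \emph{STACS}, 2015.
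\end{thebibliography}

\end{document}
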